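# Robustness and the turnover of periodically re-estimated risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capital computed from a rolling window of data must be readjusted every day, and robust risk measures are expected to keep these adjustments small. We examine this expectation through the turnover, that is, the expected total adjustment during one window length. The data are stationary, and no mixing is assumed. We show that a law-invariant coherent risk measure is $\Psi$-robust in the sense of Krätschmer, Schied and Zähle if and only if its turnover is bounded on average over window lengths for all data with a finite $\Psi$-moment. The averaging cannot be omitted. For risk measures that are finite on $L^p$ and data in $L^p$, the worst turnover at window length $n$ has exact order $(\log n)^{1-1/p}$, while Lipschitz estimates give only $n^{1-1/p}$. Integral tests decide when the logarithm disappears. Hampel's robustness gives no such protection: the turnover of Value at Risk can diverge for uniformly distributed data.

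**JEL Classification** D81, G32

## 1 Introduction

Let $X_t$ be the loss of a financial position on day $t$. In historical simulation, the capital held on that day is the value $\widehat\rho_{n,t}$ of a law-invariant risk measure $\rho$ at the empirical distribution of the last $n$ losses. One day later the oldest observation leaves the window, a new one enters, and the capital changes.

Cont, Deguest and Scandolo [7] showed that coherent risk measures fail to be robust in Hampel's sense. Krätschmer, Schied and Zähle [13] replaced this verdict by a scale of weaker notions, indexed by Young functions $\Psi$, and summarized the scale by an index of qualitative robustness. Their opening motivation is that robustness should stabilize estimates that are recomputed periodically, because reallocating capital is expensive. Their theorems, however, compare the laws of an estimator under two nearby models. They do not address the path $t\mapsto\widehat\rho_{n,t}$.

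In this article we ask whether robustness does control the cost of following that path. We measure the cost by the *turnover*
$$T_n=n\,\mathbb E\,|\widehat\rho_{n,1}-\widehat\rho_{n,0}|.$$
The answer has three parts.

First, Hampel's robustness does not control it. For every convex risk measure and all stationary data in $[0,1]$, the average of $T_1,\dots,T_N$ is at most $4$. For Value at Risk, $T_n$ can tend to infinity even at a law where Hampel's robustness holds.

Second, the refined notion of [13] is exactly the right one for unbounded data. A coherent risk measure is $\Psi$-robust if and only if these averages stay bounded for all stationary data with a finite $\Psi$-moment.

Third, exceptional window lengths can resonate with the data, and the index determines how strongly. For risk measures finite on $L^p$ and data in $L^p$, the worst case has order $(\log n)^{1-1/p}$. We also determine exactly which marginal laws exclude resonance for all $\Psi$-robust coherent risk measures.

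To our knowledge, this question has not been studied. Later work on the framework of [13] treats extension properties [12], consistency [8, 11] and convergence rates [1]. The closest applicable result is the Lipschitz continuity of risk measures in Wasserstein distance (see, e.g., [15]), which gives $T_n=O(n^{1-1/p})$ in the situation just described. Rolling estimates are studied in [5] with regard to procyclicality. Symmetric norms on sliding windows are studied in [6] with regard to memory. Neither paper concerns total variation.

Section 2 states the results. Section 3 contains a general upper bound and the constructions behind the lower bounds. The remaining proofs are in Section 4.

## 2 Statement of main results

### 2.1 Setup

The probability space is atomless. Random variables represent losses, so our signs are opposite to those of [13]. A *risk measure* is an increasing, law-invariant map $\rho:L^\infty\to\mathbb R$ with $\rho(0)=0$ and $\rho(X+c)=\rho(X)+c$. It is *coherent* if it is convex and positively homogeneous. We write $M(X)=\mathbb E[X]$. We write $A_t(X)$ for Average Value at Risk, the mean of the largest fraction $t$ of the losses.

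For $x\in\mathbb R^n$, let $\rho(x)$ be the risk of a uniformly chosen coordinate of $x$. Thus $kA_{k/n}(x)$ is the sum of the $k$ largest coordinates. Convex risk measures are increasing for the convex order [10, Section 4.5], [16]. In particular they satisfy $\rho\ge M$.

Throughout, $\Psi$ is a finite Young function satisfying the $\Delta_2$-condition, with its argument scaled so that $\Psi(1)=1$. The Luxemburg norm of an indicator with probability $t$ is
$$g_\Psi(t)=1/\Psi^{-1}(1/t),\qquad g_\Psi(0)=0.$$
We use $\Psi$-robustness only through the following characterization [13, Theorems 2.10 and 2.16]. For convex $\rho$, these statements are equivalent:

- $\rho$ is $\Psi$-robust;
- the canonical extension [9] of $\rho$ to $L^1$, again denoted by $\rho$, is finite on $L^\Psi$;
- $\rho:L^\infty\to\mathbb R$ is continuous at $0$ for $\|\cdot\|_\Psi$.

For coherent $\rho$, the last statement means that $\rho(X)\le K\|X\|_\Psi$ for some $K$. We say *$p$-robust* when $\Psi(x)=x^p$ with $1\le p<\infty$. The index of qualitative robustness is
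$$\operatorname{iqr}(\rho)=\sup\{1/p:\rho\text{ is }p\text{-robust}\},\qquad\sup\emptyset=0.$$
Two convex risk measures are *equally robust* if they are $\Psi$-robust for the same functions $\Psi$.

The *fundamental function* of a coherent risk measure $\sigma$ is $\phi_\sigma(t)=\sigma(\mathbf 1_F)$, where $\mathbb P[F]=t$. It is nondecreasing and lies between $t$ and $1$. Monotonicity for the convex order shows that $\phi_\sigma(t)/t$ is nonincreasing. Our benchmarks are the coherent risk measures
$$\sigma_\Psi(X)=\mathbb E[X]+\|(X-\mathbb E[X])^+\|_\Psi$$
and their $L^p$ versions $\sigma_p$, $1\le p\le\infty$; compare [13, Example 2.3]. The measure $\sigma_\Psi$ is $\Psi$-robust, $\operatorname{iqr}(\sigma_p)=1/p$, and
$$\phi_{\sigma_\Psi}(t)=t+(1-t)g_\Psi(t)\ge g_\Psi(t).$$

**Definition 2.1.** Let $\mathbf X=(X_t)_{t\in\mathbb Z}$ be stationary and integrable, and put $\widehat\rho_{n,t}=\rho(X_{t-n+1},\dots,X_t)$. The *turnover* and the *average turnover* are
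$$T_n=T_n(\rho,\mathbf X)=n\,\mathbb E|\widehat\rho_{n,1}-\widehat\rho_{n,0}|,\qquad \overline T_N=\frac1N\sum_{n=1}^NT_n.$$

For ergodic data, $T_n$ is almost surely the long-run total adjustment per $n$ days. If the data alternate between $n$ zeros and $n$ ones, with a uniform phase, then $T_n=1$ for every risk measure. Boundedness in $n$ is therefore the natural notion of stability.

### 2.2 Robustness and the average turnover

**Theorem 2.2.** *Let $\rho$ be convex and $\mathbf X$ stationary and integrable. Put*
$$d_n=\mathbb E[\rho(X_1,\dots,X_n)]-\mathbb E[X_0],\qquad e_n=\mathbb E[\rho(2X_1,\dots,2X_n)-2\rho(X_1,\dots,X_n)].$$
*Then*
$$\overline T_N\le\frac1N\sum_{n=1}^N\mathbb E|X_n-X_0|+2d_N+\frac2N\sum_{n=1}^{N-1}e_n.\tag{2.1}$$
*For data in $[0,1]$ this gives $\overline T_N\le4$, and $\overline T_N\le2$ if $\rho$ is coherent. If $\rho$ is coherent and $\Psi$-robust, $\mathbf X$ is ergodic, $X_0\in L^\Psi$, and $X'$ is an independent copy of $X_0$, then*
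$$\limsup_{N\to\infty}\overline T_N\le\mathbb E|X_0-X'|+2\big(\rho(X_0)-\mathbb E[X_0]\big).\tag{2.2}$$

The bound (2.2) is Gini's mean difference plus twice the risk loading. It is an equality for $\rho=M$. The factor $2$ is also optimal. Indeed, for $\rho=A_\alpha$ and i.i.d. Bernoulli($\varepsilon$) data with $\varepsilon<\alpha$, we have $T_n\to2\varepsilon(1-\varepsilon)/\alpha$, and the loading is $\varepsilon/\alpha-\varepsilon$. Now let $\alpha\downarrow0$.

**Theorem 2.3.** *For a convex risk measure $\rho$, the following conditions are equivalent.*

(a) *$\sup_N\overline T_N<\infty$ for every stationary sequence with $X_0\in L^\Psi$.*

(b) *$\sup_N\overline T_N<\infty$ for every stationary ergodic sequence with $X_0\in L^\Psi$.*

(c) *There is a $K$ such that $\rho(X)\le K(1+\mathbb E[\Psi(|X|)])$ for all $X\in L^\infty$.*

*They imply that $\rho$ is $\Psi$-robust. If $\rho$ is coherent, they are equivalent to $\Psi$-robustness.*

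Thus, for coherent $\rho$, the number $1/\operatorname{iqr}(\rho)$ is the critical moment for bounded average turnover.

**Remark 2.4.** Without coherence, (c) is strictly stronger than robustness. The convex risk measure
$$\rho=\max\Big\{M,\ \sup_{j\ge1}\big(A_{e^{-j}}-je^{j/p}\big)\Big\}$$
is finite on $L^p$, since $A_t(X)\le t^{-1/p}\|X\|_p$. But for $X=2je^{j/p}\mathbf 1_F$ with $\mathbb P[F]=e^{-j}$, we have $\rho(X)\ge je^{j/p}$ and $\mathbb E[X^p]=(2j)^p$. ♦

Value at Risk is weakly continuous at the uniform law, and hence robust there in Hampel's sense. Nevertheless, Theorem 2.2 has no analogue for it.

**Proposition 2.5.** *For Value at Risk at any level $\alpha\in(0,1)$, there are $c>0$ and a stationary ergodic sequence with uniform marginal on $[0,1]$ such that $T_n\ge c\sqrt n/(\log n)^2$ for all $n\ge2$.*

### 2.3 The turnover at individual window lengths

By Markov's inequality, the conditions of Theorem 2.3 imply that only a fraction $O(1/\lambda)$ of the window lengths $n\le N$ have $T_n>\lambda$. The next theorem shows how bad the exceptions can be.

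**Theorem 2.6.** *Let $1\le p\le\infty$. There are constants $c_p,C_p>0$ with the following properties.*

(a) *If $\rho$ is coherent and $\rho(X)\le K\|X\|_p$ on $L^\infty$, then for all stationary data and $n\ge2$,*
$$T_n\le C_pK\|X_0\|_p(\log n)^{1-1/p}.$$

(b) *For each $n\ge2$, there are a coherent $\rho\le\sigma_p$ and an ergodic sequence with $\|X_0\|_p\le1$ such that $T_n\ge c_p(\log n)^{1-1/p}$.*

(c) *Let $p>1$ and $\varepsilon_n\downarrow0$. There are a single coherent $\rho$, as robust as $\sigma_p$ and no more so, and a single ergodic sequence with $X_0\in L^p$, such that*
$$\limsup_{n\to\infty}\frac{T_n}{\varepsilon_n(\log n)^{1-1/p}}=\infty.$$

In (c), the exponent of the logarithm is $1-\operatorname{iqr}(\rho)$. Slightly better tails remove the logarithm, and the exact requirement is as follows.

**Theorem 2.7.** *For a law $\mu$ with finite mean, the following conditions are equivalent.*

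(a) *$\sup_nT_n<\infty$ for every $\Psi$-robust coherent risk measure and every stationary sequence with marginal $\mu$.*

(b) *The same holds for every stationary ergodic sequence with marginal $\mu$.*

(c) *$\displaystyle\int_0^\infty g_\Psi\big(\mu(z,\infty)\big)\,dz<\infty$.*

For $\Psi(x)=x^p$, condition (c) says that $X_0^+$ lies in the Lorentz space $L^{p,1}$. In particular, a coherent $\rho$ has bounded turnover whenever the data have a finite moment of some order exceeding $1/\operatorname{iqr}(\rho)$. A nonnegative law with tail of order $z^{-p}(\log z)^{-a}$ has a finite $p$-th moment when $a>1$, but satisfies (c) only when $a>p$.

For bounded data, the dividing line lies inside the class of risk measures with index zero.

**Theorem 2.8.** *Let $\sigma$ be coherent.*

(a) *There is an absolute constant $c>0$ such that for every $n$,*
$$c\sum_{k=1}^n\frac{\phi_\sigma(k/n)}k\le\sup_{\rho,\mathbf X}T_n(\rho,\mathbf X)\le2\sum_{k=1}^n\frac{\phi_\sigma(k/n)}k.$$
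*The supremum is over convex $\rho\le\sigma$ and stationary data in $[0,1]$. The lower bound already holds for coherent $\rho$ and ergodic data.*

(b) *We have $\sup_nT_n<\infty$ for all coherent $\rho\le\sigma$ and all bounded stationary sequences if and only if*
$$\int_0^1\phi_\sigma(t)\,\frac{dt}t<\infty.$$

(c) *Every convex $\rho$ with $\operatorname{iqr}(\rho)>0$ has $\sup_nT_n<\infty$ for every bounded stationary sequence.*

### 2.4 Distortion risk measures and independent data

The lower bounds in Section 2.3 concern suitable members of a robustness class, and they do not hold for every member. Resonance requires dependence in the data and a risk measure that is not comonotonic additive.

**Proposition 2.9.**

(a) *If $\rho$ is a concave distortion risk measure and $X_0\ge0$, then $T_n\le2\rho(X_0)$ for all $n$ and all stationary data.*

(b) *If $\rho$ is coherent and the data are exchangeable, then*
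$$T_n\le2\,\mathbb E\big[\rho\big((X_1-X_0)^+,\dots,(X_n-X_0)^+\big)\big].$$
*This is bounded in $n$ when $\rho$ is $\Psi$-robust and $X_0\in L^\Psi$.*

## 3 Some general results

### 3.1 An upper bound

Let $\phi:[0,1]\to[0,\infty)$ be nondecreasing, with $\phi(0)=0$ and $\phi(t)/t$ nonincreasing. For fixed $n$, put
$$\gamma(k)=\frac{\phi(k/n)}k,\qquad\Gamma(k)=\gamma(1)+\dots+\gamma(k),\qquad\Gamma(0)=0,$$
and interpolate $\Gamma$ linearly. Since $\gamma$ is nonincreasing, $\Gamma$ is concave. Comparing derivatives gives
$$\Gamma(ns)\le\min\Big\{\int_0^s\phi(t)\frac{dt}t,\ ns\,\phi(1/n)\Big\}.\tag{3.1}$$

**Lemma 3.1.** *Let $\rho$ be convex and $J$ an interval. Suppose that each subgradient $w$ of $\rho:\mathbb R^n\to\mathbb R$ at a point of $J^n$ satisfies $\sum_{i\in I}w_i\le\phi(|I|/n)$ for all index sets $I$. Then, for stationary integrable data with values in $J$,*
$$T_n\le2\int_0^\infty\Gamma\big(n\mathbb P[X_0>z]\big)\,dz+12\,\Gamma(n)\,\mathbb E[X_0^-].\tag{3.2}$$
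*If $\rho\le\sigma$ with $\sigma$ coherent, the hypothesis holds with $J=\mathbb R$ and $\phi=\phi_\sigma$.*

*Proof.* For the last claim, let $\lambda\to\infty$ in
$$\lambda\langle w,\mathbf 1_I\rangle\le\rho(x+\lambda\mathbf 1_I)-\rho(x)\le\sigma(x)-\rho(x)+\lambda\phi_\sigma(|I|/n).$$

If $w$ is a subgradient at $x$, then exchanging two coordinates of $x$ shows that
$$x_j>x_i\quad\Longrightarrow\quad w_j\ge w_i.\tag{3.3}$$
Let $N_z(x)$ be the number of coordinates of $x$ exceeding $z$. Fix $y\in J^{n-1}$ and $a<z<b$ with $a,b\in J$, and let $w$ be a subgradient at $(y,z)$. Apply (3.3) and the hypothesis to $I=\{n\}\cup\{j:y_j>z\}$. This gives $w_n\le\gamma(N_z(y,b))$. For almost every $z$, $w_n$ is the derivative of $\rho(y,\cdot)$ at $z$. Hence
$$\rho(y,b)-\rho(y,a)\le\int_a^b\gamma(N_z(y,b))\,dz.\tag{3.4}$$

The daily change has mean zero, so its absolute mean is twice the mean of its positive part. By (3.4) and stationarity, $T_n\le2\int_{\mathbb R}\mathbb E[U_z]\,dz$, where
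$$U_z=\sum_{t=1}^n\mathbf 1_{\{X_{t-n}\le z<X_t\}}\,\gamma\big(N_z(X_{t-n+1},\dots,X_t)\big).$$
At the $k$-th time $t\in\{1,\dots,n\}$ with $X_t>z$, the window contains at least $k$ values above $z$. Therefore $U_z\le\Gamma(N_z(X_1,\dots,X_n))$, and Jensen's inequality gives $\mathbb E[U_z]\le\Gamma(n\mathbb P[X_0>z])$. We use this for $z\ge0$.

For $z<0$, put $q=\mathbb P[X_0\le z]$. The terms of $U_z$ with $N_z\ge n/2$ have $\gamma(N_z)\le2\phi(1)/n\le2\Gamma(n)/n$. They contribute at most $2\Gamma(n)q$ to the expectation. Any other term requires more than $n/2$ of $X_{1-n},\dots,X_n$ to be at most $z$, and this has probability at most $4q$. As $U_z\le\Gamma(n)$, we obtain $\mathbb E[U_z]\le6\Gamma(n)q$. Integration gives (3.2). ∎

### 3.2 From words to stationary sequences

For a finite word $B=(b_1,\dots,b_\ell)$ of real numbers, put
$$V_n(\rho,B)=\sum_{t=n+1}^\ell|\rho(b_{t-n+1},\dots,b_t)-\rho(b_{t-n},\dots,b_{t-1})|.$$
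The *letter law* of a random word of fixed length is the law of a uniformly chosen letter.

**Lemma 3.2.** *Let $B_j$ be countably many random words with lengths $\ell_j$ and letter laws $\mu_j$. Let $w_j>0$ sum to one, and assume that $\mu=\sum_jw_j\mu_j$ has finite mean. There is a stationary ergodic sequence with marginal $\mu$ such that, for all $\rho$, $n$ and $j$,*
$$T_n\ge w_j\frac n{\ell_j}\,\mathbb E[V_n(\rho,B_j)].$$

*Proof.* Concatenate independent words, choosing a copy of $B_j$ with probability proportional to $w_j/\ell_j$. The mean word length is finite. The stationary version is a factor of a tower over a Bernoulli shift, so it is ergodic [14, Section 2.3]. Each position of a word of type $j$ covers a given time with probability $w_j/\ell_j$. Both assertions follow by summing over positions. ∎

The next lemma is a form of the condensation of singularities.

**Lemma 3.3.** *Let $\sigma$ and $\rho_j\le\sigma$, $j\ge1$, be coherent. Let $B_j$ be random words of lengths $2n_j$, and suppose that $\mu=\sum_j2^{-j}\mu_j$ has finite mean. There are a coherent $\rho\le\sigma$, with $\rho$ and $\sigma$ equally robust, and an ergodic sequence with marginal $\mu$ such that*
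$$T_{n_j}(\rho,\mathbf X)\ge\tfrac18\,4^{-j}\,\mathbb E[V_{n_j}(\rho_j,B_j)]-\mathbb E|X_0|\quad\text{for infinitely many }j.$$

*Proof.* Take $\mathbf X$ from Lemma 3.2 with $w_j=2^{-j}$. Put
$$\rho=\tfrac12\sigma+\sum_j2^{-j-1}\tau_j,$$
where independent fair coins decide whether $\tau_j=\rho_j$ or $\tau_j=M$. Then $\frac12(\sigma+M)\le\rho\le\sigma$, so $\rho$ and $\sigma$ are equally robust.

The turnover is a seminorm in its first argument, and $T_n(M,\mathbf X)\le2\mathbb E|X_0|$. Whatever the other coins show, one of the two choices of $\tau_j$ therefore gives
$$T_{n_j}(\rho,\mathbf X)\ge2^{-j-2}\big(T_{n_j}(\rho_j,\mathbf X)-2\mathbb E|X_0|\big).$$
By Lemma 3.2, the claimed inequality thus holds with probability at least $1/2$ for each $j$. By Fatou's lemma, it holds infinitely often with probability at least $1/2$. ∎

### 3.3 Resonant words

Fix a coherent $\sigma$, and write $\phi=\phi_\sigma$ and $\theta(t)=\phi(t)-t\in[0,1]$. For $0<t<1$,
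$$M+\theta(t)(A_t-M)\le\sigma.\tag{3.5}$$
To see this, average $X$ separately over its largest fraction $t$ and over the rest, obtaining values $a\ge b$. By the convex order, $\sigma(X)\ge b+(a-b)\phi(t)=M(X)+(a-b)\theta(t)$. Moreover, $a-b\ge A_t(X)-M(X)$. In function space terms, (3.5) is the familiar comparison with the Marcinkiewicz norm [3, Chapter 2].

We will take a maximum of risk measures, each of which detects one peak in the data. The following lemma brings them to a common baseline without losing homogeneity.

**Lemma 3.4.** *Let $x^0,y^1,x^1,\dots,y^m,x^m$ be a sequence in $\mathbb R^n$ along which no coordinate changes more than once. Let $\tau,\tau_1,\dots,\tau_m\le\sigma$ be coherent. Suppose that there are $b$, $h$ and $\delta_j\ge0$ such that, for all $i$ and $j$,*

(i) *$M(x^i)=b\le M(y^j)$ and $\tau(x^i)=b+h\le\tau(y^j)$;*

(ii) *$h_j:=\max_i\tau_j(x^i)-b\le6h$ and $\tau_j(y^j)\ge b+h_j+\delta_j$.*

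*Then there is a coherent $\rho\le\sigma$, which is a maximum of convex combinations of $M$, $\tau$ and the $\tau_j$, such that*
$$\sum_{j=1}^m\big(2\rho(y^j)-\rho(x^{j-1})-\rho(x^j)\big)\ge\frac16\sum_{j=1}^m\delta_j.\tag{3.6}$$
*Moreover, $V_n(\rho,B)$ is at least the left side of (3.6) for a word $B$ consisting of a rearrangement of $x^0$ followed by a rearrangement of $x^m$.*

*Proof.* Since $0\le h_j\le6h$, we can choose $\lambda_j\in[0,\frac12]$ with $h_j/12+\lambda_jh=h/2$. Put
$$\rho=\max_j\Big\{\tfrac1{12}\tau_j+\lambda_j\tau+\big(\tfrac{11}{12}-\lambda_j\big)M\Big\}.$$
Then $\rho(x^i)\le b+h/2$ and $\rho(y^j)\ge b+h/2+\delta_j/12$, which proves (3.6).

Now list the coordinates in the order in which they change, with unchanged coordinates last. Write first $x^0$ and then $x^m$ in this order. The windows of the resulting word pass successively through rearrangements of $x^0,y^1,\dots,x^m$. ∎

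The first construction exploits the tail of the data, one dyadic scale at a time.

**Lemma 3.5.** *Let $y_1\ge\dots\ge y_n$, and let $\mathcal K$ be a nonempty set of powers of two in $[1,n/4]$. There are a coherent $\rho\le\sigma$ and two permutations with the following property. If $y'\in\mathbb R^n$ and $B'$ consists of these two rearrangements of $y'$, then*
$$V_n(\rho,B')\ge\frac1{36}\sum_{k\in\mathcal K}\theta(3k/n)(y_k-y_{2k})-\frac{4|\mathcal K|}{\min\mathcal K}\sum_{i=1}^n|y_i-y_i'|.$$

*Proof.* Start from $y$ and treat the elements $k\in\mathcal K$ in turn. With $I_k=\{i:k/2<i\le k\}$, first raise coordinate $n+1-i$ to $y_i$ for all $i\in I_k$. Call the result the peak for $k$. Then lower coordinate $i$ to $y_{n+1-i}$ for all $i\in I_k$. This restores a rearrangement of $y$. No coordinate changes twice, and each peak dominates a rearrangement of $y$.

Since $3k\le n-k$, the peak for $k$ still contains $y_1,\dots,y_{3k}$. Replacing the last $|I_k|$ of these by the new copies increases their sum by at least $\frac k2(y_k-y_{2k})$. Thus $A_{3k/n}$ increases by at least $(y_k-y_{2k})/6$.

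Put $\tau_k=M+\theta(3k/n)(A_{3k/n}-M)$, and let $\tau$ be the $\tau_k$ with the largest value at $y$. By (3.5), Lemma 3.4 applies with $\delta_k=\theta(3k/n)(y_k-y_{2k})/6$. This proves the claim for $y'=y$.

The resulting $\rho$ is Lipschitz for the $\ell^1$-norm with constant $1/(3\min\mathcal K)$. Corresponding windows of the words formed from $y$ and $y'$ are at distance at most $2\sum_i|y_i-y_i'|$. The left side of (3.6) involves $4|\mathcal K|$ evaluations of $\rho$, counted with multiplicity, and the general claim follows. ∎

The second construction uses bounded data. The number of very large losses rises while the number of moderately large losses falls.

**Lemma 3.6.** *For every $n$, there are a coherent $\rho\le\sigma$ and a word $B$ of length $2n$ with letters in $\{0,1,2,3\}$ such that $V_n(\rho,B)\ge(\Gamma(n)-18)/168$.*

*Proof.* Let $r$ be the largest integer in $[0,n/4]$ with $\phi(r/n)\ge2r/n$. Then $\gamma(k)\le4/n$ for $k>r$, so $\Gamma(n)\le\Gamma(r)+4$. If $r<8$ the claim is trivial, so assume $r\ge8$. For $k\le r$ we have $\theta(k/n)\ge\phi(k/n)/2$. By (3.5),
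$$M+\tfrac12\phi(k/n)(A_t-M)\le\sigma\qquad(1\le k\le r,\ t\ge k/n).\tag{3.7}$$

*Step 1: matching the scales.* Set $v_4=r$. As long as $v_j\ge2j$, define
$$v_{j+1}=v_j-\lceil\gamma(j)/\gamma(v_j)\rceil.$$
Let $m$ be the last index for which this is done. For $4\le j\le m$ we have $1\le\gamma(j)/\gamma(v_j)\le v_j/j$, and hence $v_{j+1}\ge v_j/2\ge j$. In particular, $m\le v_{m+1}\le3m$. Also,
$$\Gamma(v_j)-\Gamma(v_{j+1})\le2\gamma(v_j)(v_j-v_{j+1})\le4\gamma(j).$$
Consequently $\Gamma(r)\le\Gamma(3m)+4\Gamma(m)\le7\Gamma(m)$. Since $\Gamma(3)<2$, it follows that
$$\sum_{j=4}^m\gamma(j)\ge\frac{\Gamma(n)-18}7.\tag{3.8}$$

*Step 2: the data.* Let $x^3$ contain three 3s, $r-3$ 2s, and $n-r$ zeros. For $j=4,\dots,m$, obtain $y^j$ from $x^{j-1}$ by raising one 2 to 3. Then obtain $x^j$ by lowering $v_j-v_{j+1}$ of the 2s to 1 and raising $v_j-v_{j+1}-1$ zeros to 1.

No coordinate changes twice, and every vector has between $r$ and $2r$ nonzero coordinates. Each $x^i$ has sum $2r+3$, and each $y^j$ has sum $2r+4$. Let $u$ and $v$ count the coordinates that are at least 3 and at least 2, respectively. Then $(u,v)=(i,v_{i+1})$ at $x^i$, and $(u,v)=(j,v_j)$ at $y^j$.

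*Step 3: the risk measures.* Put
$$G_j=\phi(j/n)A_{j/n}+\phi(v_j/n)A_{v_j/n}.$$
All our vectors satisfy $u\le m\le v$, so on them
$$G_j=\gamma(j)\big(2j+\min(j,u)\big)+\gamma(v_j)\big(v_j+\min(v_j,v)+u\big).$$
For $i<j$, this gives $G_j(y^j)-G_j(x^i)\ge\gamma(j)$. For $i\ge j$, it gives
$$G_j(y^j)-G_j(x^i)=\gamma(v_j)\big(v_j-v_{i+1}-(i-j)\big)\ge\gamma(v_j)(v_j-v_{j+1})\ge\gamma(j).$$
Define
$$\tau_j=\tfrac14G_j+\big(1-\tfrac14\phi(j/n)-\tfrac14\phi(v_j/n)\big)M,\qquad\tau=M+\tfrac12\phi(r/n)(A_{2r/n}-M).$$
These are coherent, and (3.7) shows that they are bounded by $\sigma$.

On our vectors, $A_{2r/n}$ equals the coordinate sum divided by $2r$. Hence condition (i) of Lemma 3.4 holds with $h\ge\phi(r/n)/4$. All coordinates lie in $[0,3]$, so $h_j\le\frac32\phi(r/n)\le6h$. Thus (ii) holds with $\delta_j=\gamma(j)/4$. Lemma 3.4 and (3.8) complete the proof. ∎

## 4 Proofs of the results from Section 2

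We will use the following inequality twice. If $\rho$ is convex, $y\in\mathbb R^k$, and $n-k$ copies of $a$ are appended to $y$, then
$$\rho(y,a,\dots,a)\ge\rho\Big(\frac kny\Big)+\frac{n-k}n\,a.\tag{4.1}$$
Indeed, Jensen's inequality shows that the law of $(y,a,\dots,a)$ dominates that of $\frac kny+\frac{n-k}na$ in convex order.

*Proof of Theorem 2.2.* Put $D=\rho-M$, and let $n\ge2$ and $y\in\mathbb R^{n-1}$. By (4.1) and the convexity of $\lambda\mapsto D(\lambda y)$,
$$D(y,a)\ge D\Big(\frac{n-1}ny\Big)\ge D(y)-\frac{D(2y)-D(y)}n.$$
Hence
$$\xi(y,a):=nD(y,a)-(n-1)D(y)+\big(D(2y)-2D(y)\big)\ge0.$$
For coherent $\rho$, this is the jackknife pseudo-value of $D$. With $y=(X_1,\dots,X_{n-1})$, we have
$$n(\widehat\rho_{n,n}-\widehat\rho_{n,n-1})=X_n-X_0+\xi(y,X_n)-\xi(y,X_0).$$
By stationarity, the two nonnegative terms $\xi$ have the same expectation. It follows that
$$T_n\le\mathbb E|X_n-X_0|+2\big(nd_n-(n-1)d_{n-1}+e_{n-1}\big).$$
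Since $T_1=\mathbb E|X_1-X_0|$ and $d_1=0$, summation gives (2.1).

For data in $[0,1]$, use $\mathbb E|X_n-X_0|\le2\mathbb E[X_0]$, $d_N\le1-\mathbb E[X_0]$ and $e_n\le1$. For coherent $\rho$, all $e_n$ vanish.

Under the assumptions of (2.2), $\rho(X_1,\dots,X_N)\to\rho(X_0)$ almost surely by [13, Theorem 2.6]. These variables are uniformly integrable, being bounded in absolute value by $K(1+\frac1N\sum_{i\le N}\Psi(|X_i|))$. Thus $d_N\to\rho(X_0)-\mathbb E[X_0]$. By ergodicity, the Cesàro means of the laws of $(X_0,X_n)$ converge weakly to the law of $(X_0,X')$. Their marginals are fixed and integrable, so the first term of (2.1) tends to $\mathbb E|X_0-X'|$. ∎

*Proof of Theorem 2.3.* Condition (c) and the $\Delta_2$-condition make $d_n$ and $e_n$ bounded, so (2.1) gives (a). Clearly (a) implies (b).

Suppose that (c) fails. By monotonicity, it fails on nonnegative variables. Rounding their quantile functions upward on a fine grid gives vectors $x^j\in[0,\infty)^{k_j}$ with
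$$\rho(x^j)\ge4^jm_j,\qquad m_j:=1+\frac1{k_j}\sum_i\Psi(x^j_i).$$
Let $B_j$ consist of $2k_j$ zeros followed by $2x^j$. For $k_j\le n\le2k_j$, its first window has risk $0$. By (4.1), its last window has risk at least $\rho(x^j)$.

Apply Lemma 3.2 with $w_j=c\,2^{-j}/m_j$, where $c$ normalizes the weights. The $\Delta_2$-condition gives $X_0\in L^\Psi$. For the stated range of $n$ we have $T_n\ge w_j\rho(x^j)/3$. Hence $\overline T_{2k_j}\ge c\,2^j/6$, and (b) fails.

Finally, (c) bounds $\rho$ on the unit ball of $\|\cdot\|_\Psi$ in $L^\infty$. By convexity, $\rho$ is then continuous at $0$, and hence $\Psi$-robust. Conversely, a $\Psi$-robust coherent $\rho$ satisfies $\rho(X)\le K\|X\|_\Psi\le K(1+\mathbb E[\Psi(|X|)])$. ∎

*Proof of Proposition 2.5.* Let $\nu$ be uniform on $[0,(1-\alpha)/2]\cup[1-\alpha/2,1]$. The upper interval has mass $\alpha$, and the gap has length $1/2$. For $j\ge1$, let $B_j$ consist of $2^j$ independent letters with law $\nu$, and give it weight $1/(2j(j+1))$. Give the remaining weight $1/2$ to a single letter that is uniform on the gap. Lemma 3.2 yields an ergodic sequence with uniform marginal.

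The estimate is the $(\lfloor\alpha n\rfloor+1)$-th largest loss in the window. Inside $B_j$, it jumps across the gap when two things happen: exactly $\lfloor\alpha n\rfloor$ of the $n-1$ retained letters lie above the gap, and the entering and leaving letters lie on opposite sides. By Stirling's formula, this has probability at least $c_\alpha/\sqrt n$. Choosing $2n\le2^j<4n$ in Lemma 3.2 proves the claim. ∎

*Proof of Theorem 2.6.* (a) We may assume $\|X_0\|_p=1$. For $p=\infty$, shift the data into $[0,2]$ and use (3.2) with $\Gamma(n)\le1+\log n$.

For $p<\infty$, we have $\phi_\rho(t)\le Kt^{1/p}$. By (3.1),
$$\Gamma(ns)\le K\min\{ps^{1/p},\,n^{1-1/p}s\}.$$
Put $S(z)=\mathbb P[X_0>z]$ and $Z=n^{1/p}$, and note that $\int_0^\infty z^{p-1}S(z)\,dz\le1$. Hölder's inequality gives
$$\int_1^ZS(z)^{1/p}\,dz\le(\log Z)^{1-1/p},$$
and we also have $\int_Z^\infty S(z)\,dz\le Z^{1-p}=n^{1/p-1}$. Splitting the integral in (3.2) at $1$ and $Z$ proves (a).

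(b) Bounded $n$ are covered by the alternating sequence after Definition 2.1, so let $n$ be large. For $p<\infty$, apply Lemma 3.5 to $\sigma_p$, with $y_i'=y_i=(n/i)^{1/p}$ and all admissible $k$. Here $\theta(t)=(1-t)t^{1/p}$, so
$$\theta(3k/n)(y_k-y_{2k})\ge\tfrac14(1-2^{-1/p}).$$
Thus $V_n\ge c\log n$, while the letter law has $p$-th moment at most $1+\log n$. After rescaling, we have a word of length $2n$ whose letter law has $L^p$-norm at most one, with
$$V_n\ge c'(\log n)^{1-1/p}.\tag{4.2}$$
For $p=\infty$, Lemma 3.6 with $\phi=1$ on $(0,1]$ gives the same conclusion. Now apply Lemma 3.2 to this single word.

(c) Choose increasing $n_j$ with $\varepsilon_{n_j}\le8^{-j}$ and $(\log n_j)^{1-1/p}\ge8^j$. Apply Lemma 3.3 to the words in (4.2). The ratio in (c) then exceeds a positive multiple of $2^j$ for infinitely many $j$. ∎

*Proof of Theorem 2.7.* Assume (c). The $\Delta_2$-condition gives a $C>1$ with $g_\Psi(t/C)\le g_\Psi(t)/2$, and therefore
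$$\int_0^sg_\Psi(t)\frac{dt}t\le2(\log C)\,g_\Psi(s).$$
A $\Psi$-robust coherent $\rho$ has $\phi_\rho\le Kg_\Psi$, so (3.1) and (3.2) give (a). Clearly (a) implies (b).

Suppose that (c) fails, and take $\sigma=\sigma_\Psi$. Let $f$ be the nonincreasing, left-continuous function on $(0,1)$ with law $\mu$, and put $\Delta_j=f(2^{-j})-f(2^{1-j})$. Then
$$\infty=\int_{f(1/2)}^\infty\phi_\sigma(\mu(z,\infty))\,dz\le\sum_{j\ge2}\phi_\sigma(3\cdot2^{-j})\Delta_j.$$
Since $\mu$ has finite mean, $\sum_j2^{-j}\Delta_j<\infty$. Hence $\sum_{j\ge2}\theta(3\cdot2^{-j})\Delta_j=\infty$.

Fix $m\ge2$, let $n$ be a large power of two, and let $U$ be uniform on $(0,1)$. Apply Lemma 3.5 with
$$y_i=n\int_{(i-1)/n}^{i/n}f(t)\,dt,\qquad y_i'=f\Big(\frac{i-U}n\Big),\qquad\mathcal K=\{n2^{-j}:2\le j\le m\}.$$
The random word $B'$ has letter law exactly $\mu$. As $n\to\infty$, we have $\frac1n\sum_i\mathbb E|y_i-y_i'|\to0$ and $y_{n2^{-j}}\to f(2^{-j})$. The corresponding risk measures therefore satisfy
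$$\liminf_{n\to\infty}\mathbb E[V_n(\rho,B')]\ge\frac1{36}\sum_{j=2}^m\theta(3\cdot2^{-j})\Delta_j.$$
The right side is unbounded in $m$. So there are coherent $\rho_j\le\sigma_\Psi$ and words $B_j$ of lengths $2n_j$, all with letter law $\mu$, such that $\mathbb E[V_{n_j}(\rho_j,B_j)]\ge8^j$. Lemma 3.3 shows that (b) fails. ∎

*Proof of Theorem 2.8.* (a) The upper bound is (3.2). Divide the word of Lemma 3.6 by $3$ and apply Lemma 3.2. This gives $T_n\ge(\Gamma(n)-18)/1008$. The alternating sequence gives $T_n=1$, and the larger of the two bounds is at least $\Gamma(n)/1026$.

(b) The sums in (a) are lower Riemann sums of the nonincreasing function $\phi_\sigma(t)/t$, and they converge to its integral. If the integral is finite, apply (a) after shifting and rescaling the data. Otherwise, combine Lemmas 3.6 and 3.3.

(c) Shift the data into $J=[0,b]$. There are $p<\infty$ and $\delta>0$ such that $\rho(X)\le1$ whenever $\|X\|_p\le\delta$. For a subgradient $w$ at $x\in J^n$, a nonempty set $I$, and $\lambda=\delta(|I|/n)^{-1/p}$, we obtain
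$$\lambda\langle w,\mathbf 1_I\rangle\le\rho(x+\lambda\mathbf 1_I)-\rho(x)\le b+1.$$
Lemma 3.1 applies with $\phi(t)=(b+1)t^{1/p}/\delta$, and (3.1) completes the proof. ∎

*Proof of Proposition 2.9.* (a) This is the usual diminishing-returns argument. If $g$ is the distortion, then $\rho(x)=\int_0^\infty g(N_z(x)/n)\,dz$ for $x\ge0$. Thus (3.4) is an equality with the nonincreasing sequence $\gamma(k)=g(k/n)-g((k-1)/n)$. The proof of Lemma 3.1 gives
$$T_n\le2\int_0^\infty g(\mathbb P[X_0>z])\,dz=2\rho(X_0).$$

(b) We use a self-bounding argument in the spirit of [4]; for the representation of coherent estimators by ordered weights, see also [2]. Let $x_1\ge\dots\ge x_n$, and let $x^{(i)}$ result from replacing $x_i$ by $a$. Put $\zeta_k=(x_k-a)^+$ and $\zeta_{n+1}=0$. By (3.3) and averaging over ties, $\rho$ has a nonincreasing subgradient $w$ at $x$. For $x_i>a$, sorting $x^{(i)}$ shows that
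$$\rho(x)-\rho(x^{(i)})\le\sum_{k\ge i}w_k(\zeta_k-\zeta_{k+1}).$$
Since $kw_k\le w_1+\dots+w_k$, summation by parts gives
$$\sum_i\big(\rho(x)-\rho(x^{(i)})\big)^+\le\sum_kkw_k(\zeta_k-\zeta_{k+1})\le\sum_kw_k\zeta_k\le\rho(\zeta_1,\dots,\zeta_n).$$
Take $a=X_0$ and let $x$ be the sorted sample $X_1,\dots,X_n$. By exchangeability, the left side has expectation $T_n/2$. The last assertion follows from Theorem 2.3(c). ∎

## References

[1] Bartl, D., Tangpi, L.: Non-asymptotic convergence rates for the plug-in estimation of risk measures. arXiv:2003.10479.

[2] Aichele, M., Cialenco, I., Jelito, D., Pitera, M.: Coherent estimation of risk measures. arXiv:2510.05809.

[3] Bennett, C., Sharpley, R.: Interpolation of Operators. Academic Press, Boston (1988).

[4] Boucheron, S., Lugosi, G., Massart, P.: A sharp concentration inequality with applications. Random Structures & Algorithms **16**, 277–292 (2000).

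[5] Bräutigam, M., Dacorogna, M., Kratz, M.: Pro-cyclicality beyond business cycle. Mathematical Finance **33**, 308–341 (2023).

[6] Braverman, V., Wei, V., Zhou, S.: Symmetric norm estimation and regression on sliding windows. arXiv:2109.01635.

[7] Cont, R., Deguest, R., Scandolo, G.: Robustness and sensitivity analysis of risk measurement procedures. Quantitative Finance **10**, 593–606 (2010).

[8] Delbaen, F.: Law of large numbers for risk measures. arXiv:2109.10612.

[9] Filipović, D., Svindland, G.: The canonical model space for law-invariant convex risk measures is $L^1$. Mathematical Finance **22**, 585–589 (2012).

[10] Föllmer, H., Schied, A.: Stochastic Finance. An Introduction in Discrete Time, 3rd ed. De Gruyter, Berlin (2011).

[11] Gao, N., Xanthos, F.: A note on continuity and asymptotic consistency of measures of risk and variability. arXiv:2405.09766.

[12] Koch-Medina, P., Munari, C.: Law-invariant risk measures: extension properties and qualitative robustness. arXiv:1401.3121.

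[13] Krätschmer, V., Schied, A., Zähle, H.: Comparative and qualitative robustness for law-invariant risk measures. Finance and Stochastics **18**, 271–295 (2014).

[14] Petersen, K.: Ergodic Theory. Cambridge University Press, Cambridge (1983).

[15] Pichler, A.: Evaluations of risk measures for different probability measures. SIAM Journal on Optimization **23**, 530–551 (2013).

[16] Svindland, G.: Continuity properties of law-invariant (quasi-)convex risk functions on $L^\infty$. Mathematics and Financial Economics **3**, 39–43 (2010).
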